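# Rehearsed Screening cum EBIC for Feature Selection with Arbitrarily Correlated Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for computable feature selection usually require a well conditioned design, or causal features placed completely at random. We show that a much weaker condition, involving only pairs of features, is enough. For each $\alpha>0$ there is a $c>0$ such that every design with $P$ features, $P$ large, has a set of at most $P^{2-c}$ exceptional pairs with the following property. If there are at most $P^c$ causal features and no two of them form an exceptional pair, a polynomial time procedure finds at most $P^\alpha$ features whose span contains each causal effect up to squared error $\sigma^2P^\alpha$. Nothing is assumed about the correlations, and the coefficients are arbitrary within an exponentially large range. When $P$ is polynomial in the sample size $n$, this gives prediction error $\sigma^2n^{-1+\delta}$ for any $\delta>0$, and identifiable causal features are selected exactly by EBIC. In particular, pairwise independent locations of the causal features suffice, even if their law is unknown. This answers a question of Chandrasekaran, Meka and Stavropoulos in this regime.

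**Keywords:** Arbitrary design, Exceptional pairs, Extended Bayes information criterion, Pairwise independence, Semi-random model, Sure screening.

## 1 Introduction

When a few causal features must be found among $P$ candidates from $n\ll P$ observations, it is usual to screen first and select afterwards. Chen and Chen (Technical Report 241) proposed tournament screening for the first step and the extended Bayes information criterion (EBIC) for the second. Their concern was the joint effect of correlated features, and their simulations favour the tournament over marginal screening when correlations are high. Their sure screening theorem, however, assumes a design with independent entries. Its proof rests on all pairs of columns being nearly orthogonal, which is far from true of genotype data.

Most other theory also restricts the design. Conditions on its eigenvalues are used for sure independence screening (Fan and Lv, 2008), forward regression (Wang, 2009), least squares projection (Wang and Leng, 2016) and the LASSO (Bickel, Ritov and Tsybakov, 2009). Kelner et al. (2023) and Buhai (2025) treat special ill conditioned designs. For an arbitrary design with $\nu_0$ causal features, exhaustive search has prediction error of order $\sigma^2\nu_0\ln P/n$, but it examines about $P^{\nu_0}$ models. The LASSO is guaranteed only the slow rate $n^{-1/2}$. Zhang, Wainwright and Jordan (2014, 2017) give evidence that the gap is real.

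One can instead restrict the location of the causal features. Candès and Plan (2009) took them to be uniformly random, but still required small correlations. The closest work to ours is Chandrasekaran, Meka and Stavropoulos (2025). For essentially any design, uniformly random causal features and $\|X\beta\|^2\le n$, they attain the rate $n^{-1/2}$ in polynomial time, with only a doubly logarithmic dependence on the condition number. Their method extends to laws that can be sampled efficiently and have min-entropy above $(\nu_0-1)\log P$, which is almost the maximum. They ask whether much weaker assumptions on the law suffice, and whether the slow rate can be improved.

Our main concern is the first question. We show that randomness can be replaced by a deterministic condition on pairs. Every design has a graph on its features, containing a polynomially small fraction of all pairs, such that every sparse signal whose support contains no edge can be screened in polynomial time. The prediction error is $\sigma^2P^\alpha/n$, with $\alpha>0$ as small as we like. The graph does not depend on the coefficients. Hence pairwise independent locations, which need only $2\log P$ bits of entropy, are enough. So is any law whose density with respect to the uniform law is bounded by a fixed power of $P$, provided the signal-to-noise ratio is polynomial.

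The procedure is called rehearsed screening (RS). Before the response is examined, a greedy competition is rehearsed for every feature, as though that feature alone were the response. All rehearsals share the same random cutoffs, and directions used by too many of them are shrunk. The response then goes through the recorded competition. We prove that, in the absence of exceptional pairs and with good probability, the winners for the response are exactly the union of the winners for its causal features. This is why conditions on pairs continue to suffice through many adaptive rounds.

Several ingredients have precedents. The greedy step is a form of matching pursuit (Mallat and Zhang, 1993). The shrinking step is related to the isotropic position of Forster (2002) and to the preconditioner of Chandrasekaran et al. (2025). Shared random cutoffs are a standard device in replicable learning (Impagliazzo et al., 2022). The staged competition, the aggregation of randomized runs and the final use of EBIC follow Chen and Chen.

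We describe RS and state the main theorem in §2. Final selection is treated in §3, and random and semi-random causal features in §4. Limitations are discussed in §5. The theorems are proved in the Appendix.

## 2 RS and its sure screening property

Let $X$ be any $n\times P$ matrix with nonzero columns $x_1,\dots,x_P$, and let
$$y=X\beta+\epsilon .$$
Write $\mathcal S_0$ for the support of $\beta$, $\nu(\mathcal S)$ for the size of an index set $\mathcal S$, and $\nu_0=\nu(\mathcal S_0)$. Let $\Pi_{\mathcal S}$ be the orthogonal projection on the span of $\{x_j:j\in\mathcal S\}$. We assume that positive numbers $B$ and $\sigma$ are known such that
$$\max_j\|\beta_jx_j\|\le B,\qquad \Pr\{|\langle u,\epsilon\rangle|>\sigma x\}\le 2e^{-x^2/2}\tag{1}$$
for all unit vectors $u$ and all $x>0$.

Choose an integer $L\ge200$, and put $\alpha=200/L$ and $c=L^{-3}$. We require
$$P^c\ge\log_2P\ge2,\qquad B/\sigma\le 2^{P^c}.\tag{2}$$
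To describe the procedure, rescale so that $\|x_j\|=1$ and $B=1$. Set
$$\omega=P^c,\quad k=L^2,\quad D=\omega^k=P^{1/L},\quad \zeta=\omega^{-7L},\quad \gamma=D^{-170},\quad g=\lceil D^{27}\rceil,$$
and $J=\max\{0,\lfloor\log_2(D^{-27}/\sigma)\rfloor\}$. Thus $P^\alpha=D^{200}$.

**Entrants.** Let $\mathcal B=\{2^{-i/g}: i\text{ an integer},\ 0\le i<3\omega g\}$. An entrant is a pair $v=(j,b)$ with $1\le j\le P$ and $b\in\mathcal B$. Its vector is $x_v=bx_j$. There are $N\le PD^{28}\le P^2$ entrants, and each is live until it is retired.

We maintain a common $n\times n$ matrix $T$, initially $I$. Each entrant has a positive semidefinite matrix $M_v$, initially $0$. At any moment, define
$$\phi_v=(I+M_v)^{-1}Tx_v,\qquad q_v=\langle Tx_v,\phi_v\rangle,\qquad E_v=I-\{I+M_v+(Tx_v)(Tx_v)^\top\}^{-1}.$$
Here $\phi_v$ is a ridge residual, and $E_v$ is a soft projection on the directions that $v$ is using.

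**The rehearsal.** There are $J$ stages, and each stage consists of rounds. A round has the following steps.

*Step 1 (levelling).* As long as some unit vector $u$ satisfies $N^{-1}\sum_{v\text{ live}}u^\top E_vu>\gamma$, put $R=I-uu^\top/2$, and replace $T$ by $RT$ and every $M_v$ by $RM_vR$.

*Step 2 (seeding).* Let $\mathcal A$ be the set of entrants now live. The load of $v\in\mathcal A$ is
$$d_v=\sum_{a\in\mathcal A}|\langle\phi_a,\phi_v\rangle|^k .$$
Let $\ell\ge0$ be the least integer such that at most $\zeta^{\ell+1}N$ live entrants have $d_v\ge D^{\ell-1}$. Retire those entrants. If $\ell=0$, replace $T$ by $2T$ and every $M_v$ by $16M_v$, and end the stage. Otherwise go to Step 3.

*Step 3 (matches).* Put $Z=D^{\ell-2}$. For each $a\in\mathcal A$ draw a cutoff $h_a=(ZU_a)^{1/k}$, where the $U_a$ are independent and uniform on $[0,1]$. Using the residuals from Step 2, each live $v$ *collects* every $a$ with $|\langle\phi_a,\phi_v\rangle|>h_a$, which means that $\phi_a\phi_a^\top$ is added to $M_v$. Retire any entrant that has collected more than $D^{25}$ terms in all.

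The rehearsal does not use $y$. It is abandoned if it needs more than $D^{23}$ rounds.

**The play.** Draw $\lambda$ uniformly from $\{2^{-i/g}:0\le i<g\}$, and start with $M_y=0$. Go through the recorded rehearsal, transforming $M_y$ in Steps 1 and 2 in the same way as the $M_v$. In each Step 3, compute
$$r=(I+M_y)^{-1}T\lambda y,$$
and add $\phi_a\phi_a^\top$ to $M_y$ for every $a\in\mathcal A$ with $|\langle\phi_a,r\rangle|>h_a$. The play is abandoned if it collects more than $D^{26}$ terms.

**The list.** An abandoned run returns the empty list. Otherwise let $V$ be the span of the range of $M_y$ and of all vectors $u$ used in Step 1. Put
$$\rho=2^{1-J},\qquad w_j=\min\{1,\rho/\mathrm{dist}(x_j,V)\}\,x_j .$$
Start with $\mathcal S=\emptyset$. As long as some $j$ has $\|(I-\Pi_{\mathcal S})w_j\|>2\rho$, add one such $j$ to $\mathcal S$.

**Aggregating.** Make $\lceil\log_2P\rceil$ independent runs. The reduced feature space $\mathcal S^*$ is the union of their lists.

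We count operations on real numbers and random draws at unit cost.

**Theorem 1.** *Assume (2). For every design $X$ there is a graph $\mathcal G$ on $\{1,\dots,P\}$, depending only on $X$, $L$ and $B/\sigma$ and having at most $P^{2-4c}$ edges, with the following property. Suppose that (1) holds, that $2\le\nu_0\le P^c$, and that $\mathcal S_0$ contains no edge of $\mathcal G$. Then, with probability at least $1-3/P$,*
$$\max_{j\in\mathcal S_0}\|(I-\Pi_{\mathcal S^*})\beta_jx_j\|^2<\sigma^2P^\alpha
\qquad\text{and}\qquad
\frac1n\|\Pi_{\mathcal S^*}y-X\beta\|^2\le\frac{\sigma^2P^\alpha}{n}.\tag{3}$$
*For every input, $\nu(\mathcal S^*)\le P^\alpha$, and the running time is bounded by a polynomial in $n$ and $P$ that does not depend on $L$.*

The edges of $\mathcal G$ are the exceptional pairs. The procedure does not need to know them. The first bound in (3) is the form that sure screening takes when columns may be duplicated: each causal effect is either retained or reproduced by the retained features.

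If $P\le n^\kappa$, the prediction error is at most $\sigma^2n^{-1+\kappa\alpha}$. Since the theorem is not asymptotic, $L$ may grow. When $\nu_0$ and $\ln(B/\sigma)$ are bounded by powers of $\ln P$, we may take
$$P^\alpha=\exp\{O((\ln P)^{2/3}(\ln\ln P)^{1/3})\}.$$

## 3 RS cum EBIC for final feature selection

Exact selection is possible only if a causal effect cannot be imitated by other features. We assume that
$$\|(I-\Pi_{\mathcal S})\beta_jx_j\|^2\ge\sigma^2P^\alpha\quad\text{whenever } j\in\mathcal S_0,\ j\notin\mathcal S,\ \nu(\mathcal S)\le P^\alpha.\tag{4}$$
This condition allows the non-causal features to be exactly collinear. If the noise is small enough, it also allows a causal feature to be exponentially close to the span of other features.

Let $\mathrm{RSS}(\mathcal S)=\|(I-\Pi_{\mathcal S})y\|^2$. Order the features $j\in\mathcal S^*$ by decreasing $\mathrm{RSS}(\mathcal S^*\setminus\{j\})-\mathrm{RSS}(\mathcal S^*)$. Among the initial segments of this order, select the set $\hat{\mathcal S}$ that minimizes the criterion of Chen and Chen (2008),
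$$\mathrm{EBIC}(\mathcal S)=\sigma^{-2}\mathrm{RSS}(\mathcal S)+\nu(\mathcal S)\ln n+2\ln\binom{P}{\nu(\mathcal S)}.$$

**Theorem 2.** *Under the conditions of Theorem 1 and (4), $\Pr(\mathcal S_0\subset\mathcal S^*)\ge1-3/P$. Suppose further that the errors are independent $N(0,\sigma^2)$, that $n\le P\le n^\kappa$, and that $L$ is fixed with $\alpha\le1/(4\kappa)$. Then $\Pr(\hat{\mathcal S}=\mathcal S_0)\to1$ as $n\to\infty$, uniformly over all such $X$ and $\beta$.*

Thus the positive selection rate tends to one and the false discovery rate tends to zero.

## 4 Random and semi-random causal features

Now let $\beta$ be random, with (1) holding conditionally on $\beta$. Its law is unknown to the procedure, and the coefficients may be chosen after the support is seen. A union bound over the edges gives the following.

**Corollary.** *Assume (2) and $2\le\nu_0\le P^c$. If*
$$\Pr(\{j,l\}\subset\mathcal S_0)\le P^c(\nu_0/P)^2\quad\text{for all }j\ne l,$$
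*then (3) holds for every design with probability at least $1-P^{-c}-3/P$.*

For example, let $P$ be prime and let $\mathcal S_0$ be a random arithmetic progression modulo $P$. There are fewer than $P^2$ such sets, so a theorem about most supports says nothing about them. The corollary covers them on every design. Theorem 1 also covers an adversary who sees a uniformly random pool of $\lfloor P^c\rfloor$ features and chooses the causal features from that pool.

Supports containing a few exceptional pairs can be handled at a polynomial cost.

**Theorem 3.** *Assume (1), (2), $\nu_0\le P^c$ and $B/\sigma\le P^{C}$ with $C\ge1$. Every design has a graph with at most $P^{2-4c}$ edges for which the following holds for each integer $t\ge0$. There is an estimator $\hat\theta$, computable in time $\mathrm{poly}(n)P^{O(C(t+1))}$, such that*
$$\Pr\{\|\hat\theta-X\beta\|^2\le\sigma^2P^\alpha\}\ge1-3/P$$
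*whenever $\mathcal S_0$ does not contain $t+1$ disjoint edges. The excluded supports form a fraction at most $P^{-2c(t+1)}$ of all sets of size $\nu_0$.*

Suppose the law of $\mathcal S_0$ has density at most $P^{C'}$ with respect to the uniform law. Taking $t=\lceil C'/c\rceil$ gives a polynomial time estimator whose failure probability tends to zero. The error bound does not depend on $C'$.

**Exceptional pairs cannot be avoided.** Let $K=\lfloor P^\alpha\rfloor$, and suppose for simplicity that $n\ge4K$ and that $P/(4K)\ge2$ is an integer. Let $X$ consist of $P/(4K)$ copies of each of $4K$ orthonormal vectors, and let $B^2\ge\sigma^2P^\alpha$. If two copies of one vector have coefficients $B$ and $-B$, then $y=\epsilon$.

On this input, any procedure retaining at most $K$ features misses each of at least $2K$ of the vectors with probability at least $1/2$. All pairs of copies of those vectors must be exceptional, and there are at least $P^{2-\alpha}/32$ of them. So a density of the form $P^{-c(\alpha)}$ is the best possible, even with unlimited computation.

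## 5 Concluding remarks

For every design, the obstacles to efficient screening are confined to a sparse set of pairs of features. A group of causal features may mask one another in a complicated way, but it cannot defeat RS unless it contains one of those pairs.

The factor $P^\alpha$ is larger than the factor $\nu_0\ln P$ attained by exhaustive search. If $n$ is only a power of $\ln P$ and the support is uniformly random, the bound of Chandrasekaran et al. (2025) can be informative when ours is not. Our exponents were chosen to make the proof easy to check, and RS is not practical with these constants. We do not know whether $P^\alpha$ can be replaced by a polynomial in $\nu_0$ and $\ln P$ under a condition on pairs alone. We make no claim about supports containing many disjoint exceptional pairs.

## Appendix

We keep the normalization $\|x_j\|=1$, $B=1$, and put $\tau=\omega^{-3L}$. By (2), $\omega\ge\log_2P\ge L^3$. Hence $k$, $J$, $\nu_0$, $\log_2P$ and all absolute constants below are at most $\omega$, while $D\ge\omega^{200L}$. These facts are used without comment.

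Loads are at most $N$ by Lemma 1(i) below, so $\ell\le3L$. In Step 3 we have
$$Z\ge1/D,\qquad N\tau^k\le 1/P\le Z/2,\qquad d_v<DZ\ \text{ for live } v.\tag{5}$$

### Properties of the rehearsal

**Lemma 1.** *In every run:*

*(i) every live entrant has $\|\phi_v\|^2\le q_v\le1$, and $q_v$ does not increase within a stage;*

*(ii) at most $D^{196}$ vectors $u$ are used in Step 1;*

*(iii) the list has at most $6\omega D^{196}$ features.*

*Proof.* (i) The inequality $\|\phi_v\|^2\le q_v$ follows from $M_v\succeq0$, and $q_v\le1$ initially. Collecting terms increases $M_v$ and so does not increase $q_v$. Levelling changes $q_v$ to $(Tx_v)^\top(R^{-2}+M_v)^{-1}Tx_v\le q_v$.

At the end of a stage a live entrant has $\|\phi_v\|^{2k}\le d_v<\omega^{-k}$, so $\|\phi_v\|^2\le1/16$. For $x\ge0$,
$$\frac1{1+16x}\le\frac1{16(1+x)}+\frac1{(1+x)^2}.$$
Applying this to the eigenvalues of $M_v$ shows that the new $q_v$ is at most $4(q_v/16+\|\phi_v\|^2)\le1/2$.

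(ii) Let $C_v=M_v+(Tx_v)(Tx_v)^\top$ and
$$\Phi=N^{-1}\sum_{v\text{ live}}\ln\det(I+C_v)\ge0 .$$
Since $R^2=I-\frac34uu^\top$,
$$\det(I+RC_vR)=\det(I+C_v)\,(1-\tfrac34u^\top E_vu).$$
Each levelling therefore lowers $\Phi$ by at least $3\gamma/4$. Retirement does not raise $\Phi$.

The term of one entrant starts at most $\ln2$ and rises by at most $\ln 2$ for each collected term. A live entrant has $\mathrm{rank}(C_v)\le D^{25}+1$, so its term rises by at most $(D^{25}+1)\ln16$ at the end of a stage. The initial value of $\Phi$ and all its increases thus total at most $6\omega D^{25}$. There are at most $8\omega D^{195}\le D^{196}$ levellings.

(iii) Let $d=\dim V\le2D^{196}$. Suppose the list has $m>2d$ features, and let $W$ have their vectors $w_j$ as columns. By construction, $\det(W^\top W)>(4\rho^2)^m$.

The $d$ largest eigenvalues of $W^\top W$ are at most $m$. Every column is within $\rho$ of $V$, so the other eigenvalues have sum at most $m\rho^2$ and product at most $(2\rho^2)^{m-d}$. Hence $2^m<(m/\rho^2)^d$. Since $m\le P$, we get $m\le d(\log_2P+2J)\le3\omega d$. ∎

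It follows that $\nu(\mathcal S^*)\le D^{197}$. It also follows that the running time is polynomial, since a vector $u$ for Step 1 can be found, or shown not to exist, by symmetric Gaussian elimination.

Put $H_v=I-(I+M_v)^{-1}$. The Sherman–Morrison formula gives $E_v=H_v+\phi_v\phi_v^\top/(1+q_v)$. Thus, for live $v$,
$$H_v\preceq E_v,\qquad\phi_v\phi_v^\top\preceq2E_v,\qquad\mathrm{tr}\,E_v\le2D^{25}.\tag{6}$$

**Lemma 2.** *The rehearsal is abandoned with probability at most $2/D$. The expected fraction of entrants retired is at most $\omega^{2-L}$.*

*Proof.* Consider a round with $\ell\ge1$, and condition on everything before its cutoffs are drawn. By the minimality of $\ell$, at least $(\zeta^\ell-\zeta^{\ell+1})N\ge\zeta^\ell N/2$ entrants are still live and have $d_v\ge Z$.

For such a $v$, (5) shows that the terms with $|\langle\phi_a,\phi_v\rangle|\ge\tau$ contribute at least $Z/2$ to $d_v$. Each $a$ is collected independently with probability $\min\{1,|\langle\phi_a,\phi_v\rangle|^k/Z\}$. So one of these terms is collected with probability at least $1-e^{-1/2}>1/3$. By the Sherman–Morrison formula, this lowers $q_v$ by at least
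$$\frac{\langle\phi_a,\phi_v\rangle^2}{1+\phi_a^\top(I+M_v)^{-1}\phi_a}\ge\frac{\tau^2}2 .$$

The quantity $N^{-1}\sum_{v\text{ live}}q_v$ lies in $[0,1]$ and does not increase within a stage. Its expected decrease in this round is at least $\zeta^\ell\tau^2/12$. Summing over all rounds with $\ell\ge1$ gives
$$\mathbb E\sum\zeta^\ell\le12J/\tau^2 .$$
The expected number of rounds is therefore at most $J+12J\tau^{-2}\zeta^{-3L}\le D^{22}$. Markov's inequality gives the first claim.

The expected fraction retired in Step 2 is at most $J\zeta+12J\zeta/\tau^2\le13\omega^{1-L}$. By (5), a live entrant collects on average at most $D$ terms per round, hence at most $D^{24}$ in all. It is retired in Step 3 with probability at most $1/D$. The second claim follows. ∎

### The graph of exceptional pairs

For entrants $v,v'$ that are live at the start of a Step 3, put
$$\chi(v,v')=Z^{-1}\sum_{a\in\mathcal A}|\langle\phi_a,\phi_v\rangle|^{k-1}|\langle\phi_a,\phi_{v'}\rangle| .$$
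Splitting the terms at $\tau$ and using (5), we have
$$Z^{-1}\sum_{a\in\mathcal A}|\langle\phi_a,\phi_v\rangle|^{k-1}\le\frac{d_v+N\tau^k}{\tau Z}\le\frac{2D}\tau.\tag{7}$$
Define
$$p(j)=g^{-1}\sum_{b\in\mathcal B}\Pr\{(j,b)\text{ is retired}\},$$
$$f(j,l)=\sum_{b,b'\in\mathcal B}\mathbb E\sum_{\text{rounds}}\{D^{54}\,\mathrm{tr}(E_vE_{v'})+D^2\chi(v,v')\}.$$
Here $v=(j,b)$ and $v'=(l,b')$. The inner sum is evaluated at the start of each Step 3 at which both are live. Join $j\ne l$ in $\mathcal G$ if
$$p(j)+p(l)+f(j,l)+f(l,j)>\omega^{-3}.$$

**Lemma 3.** *The graph $\mathcal G$ has at most $P^2\omega^{-4}$ edges.*

*Proof.* Since $|\mathcal B|\le4\omega g$, Lemma 2 gives $P^{-1}\sum_jp(j)\le4\omega^{3-L}\le\omega^{-10}$.

After levelling, $N^{-1}\sum_{v'\text{ live}}E_{v'}\preceq\gamma I$. By (6) and the Cauchy–Schwarz inequality, $N^{-1}\sum_{v'\text{ live}}|\langle\phi_a,\phi_{v'}\rangle|\le\sqrt{2\gamma}$ for every $a\in\mathcal A$. Hence, for each live $v$, (6) and (7) give
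$$N^{-1}\sum_{v'\text{ live}}\mathrm{tr}(E_vE_{v'})\le2\gamma D^{25},\qquad N^{-1}\sum_{v'\text{ live}}\chi(v,v')\le\frac{2D\sqrt{2\gamma}}\tau .$$
There are at most $D^{23}$ rounds, and $|\mathcal B|^2\le D^{56}$. So
$$P^{-2}\sum_{j,l}f(j,l)\le D^{79}\{2D^{-91}+3D^{-82}/\tau\}\le D^{-2}.$$
By Markov's inequality, the number of edges is at most $P^2\omega^3(\omega^{-10}+D^{-2})\le P^2\omega^{-4}$. ∎

### Proof of the sure screening property

We first show that the ridge residuals of nearly orthogonal entrants can be computed jointly.

**Lemma 4.** *Let $v_1,\dots,v_s$ be live, with $\mathrm{tr}(E_{v_i}E_{v_l})\le\eta^2$ for $i\ne l$, where $s\eta\le1/2$. Put $M=\sum_lM_{v_l}$. Then, for each $i$,*
$$\|(I+M)^{-1}Tx_{v_i}-\phi_{v_i}\|\le2\sqrt s\,\eta .$$

*Proof.* Let $F_l=M_{v_l}^{1/2}$ and $F=[F_1,\dots,F_s]$, so that $M=FF^\top$. Let $\xi$ have blocks $\xi_l=F_l^\top\phi_{v_i}$ for $l\ne i$, and $\xi_i=0$. Then $(I+M)\phi_{v_i}=Tx_{v_i}+F\xi$. The squared norm to be bounded is therefore
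$$\|F(I+F^\top F)^{-1}\xi\|^2\le \xi^\top(I+F^\top F)^{-1}\xi .$$

Let $\Gamma$ be block diagonal with blocks $I+F_l^\top F_l$, and write $\Gamma^{-1/2}(I+F^\top F)\Gamma^{-1/2}=I+O$. By (6), the squared Frobenius norm of $O$ is
$$\sum_{l\ne l'}\mathrm{tr}(H_{v_l}H_{v_{l'}})\le s^2\eta^2\le1/4 .$$
Hence $I+F^\top F\succeq\Gamma/2$. Using (6) again, the squared norm is at most
$$2\xi^\top\Gamma^{-1}\xi=2\sum_{l\ne i}\phi_{v_i}^\top H_{v_l}\phi_{v_i}\le4s\eta^2 .\qquad∎$$

Fix $\beta$ as in Theorem 1, and suppose for now that $J\ge1$. Let
$$\mathcal S_1=\{j:|\beta_j|>2^{-J}D^{-27}\}.$$
For $j\in\mathcal S_1$, round $|\beta_j|$ up to the nearest number $b_j$ of the form $2^{-i/g}$. Then $v_j=(j,\lambda b_j)$ is an entrant. In a Step 3 at which all the $v_j$ are live, put
$$z_{aj}=\langle\phi_a,\phi_{v_j}\rangle,\qquad m_a=\max_j|z_{aj}|,\qquad \delta=D^{-26},\qquad \Delta_a=\delta+\sum_j|z_{aj}|-m_a .$$
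Here $j$ ranges over $\mathcal S_1$, and an empty maximum is zero. Call the cutoff $h_a$ *clear* if $h_a\ge\Delta_a$ and $|h_a-m_a|>\Delta_a$.

Call a run *good* if:

(a) the rehearsal is not abandoned and no $v_j$ is retired;

(b) at the start of every Step 3, $\mathrm{tr}(E_{v_j}E_{v_l})\le D^{-54}$ for all $j\ne l$ in $\mathcal S_1$;

(c) every cutoff is clear.

Whether a run is good does not depend on $\epsilon$.

**Lemma 5.** *A run is good with probability at least $1/2$.*

*Proof.* Condition on $\lambda$ and on the past at a Step 3 at which all the $v_j$ are live. Since $h_a^k$ is uniform on $[0,Z]$, the probability that $h_a$ is not clear is at most
$$Z^{-1}\{\Delta_a^k+(m_a+\Delta_a)^k-(m_a-\Delta_a)_+^k\}\le3kZ^{-1}\Delta_a(m_a+\Delta_a)^{k-1}.$$
We have $m_a+\Delta_a\le(\omega+1)\max(m_a,\delta)$ and $(\omega+1)^k\le3D$. Treating the cases $m_a\le\delta$ and $m_a>\delta$ separately gives
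$$\Delta_a(m_a+\Delta_a)^{k-1}\le3D\Big\{\delta^k+\sum_j|z_{aj}|^{k-1}\Big(\delta+\sum_{l\ne j}|z_{al}|\Big)\Big\}.$$
Now sum over $a$, using (7) and $N\delta^k/Z\le\delta$. The probability that some cutoff of the round is not clear is at most
$$27k\omega D^2\delta/\tau+D^2\sum_{j\ne l}\chi(v_j,v_l).$$
Over all rounds, the first term contributes at most $27k\omega/(\tau D)\le1/\omega$.

The scalar $\lambda$ is independent of the rehearsal and takes each of its values with probability $1/g$. So $v_j$ is retired with probability at most $p(j)$. The indicator that (b) fails for a given pair and round is at most $D^{54}\mathrm{tr}(E_{v_j}E_{v_l})$. With Lemma 2, the run fails to be good with probability at most
$$\frac2D+\frac1\omega+\sum_{j\in\mathcal S_0}p(j)+\sum_{j\ne l\in\mathcal S_0}f(j,l).$$
Since $\nu_0\ge2$ and $\mathcal S_0$ contains no edge, every term in the two sums is at most $\omega^{-3}$. The total is less than $1/2$. ∎

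**Proof of Theorem 1.** With probability at least $1-1/P$, some run is good. Condition on all the internal randomness, and take the first good run.

In each Step 3 put $M=\sum_{j\in\mathcal S_1}M_{v_j}$, and consider the variables
$$\langle\phi_a,(I+M)^{-1}T\lambda\epsilon\rangle,\qquad a\in\mathcal A .$$
There are at most $P^3$ of them in the run. Each is the inner product of $\epsilon$ with a fixed vector of norm at most $2^J$. By (1), with probability at least $1-1/P$, all of them are bounded in absolute value by $2^J\sigma\omega\le\delta/2$. Assume this event.

We claim that throughout the play
$$M_y=\sum_{j\in\mathcal S_1}M_{v_j}.\tag{8}$$
This holds initially and is preserved by Steps 1 and 2. Suppose it holds at the start of a Step 3. Apply Lemma 4 with $\eta=D^{-27}$. The rounding of each coefficient has relative error at most $1/g$, and each feature outside $\mathcal S_1$ has $\|T\beta_jx_j\|\le D^{-27}$. Therefore
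$$\Big\|(I+M)^{-1}T\lambda X\beta-\sum_{j\in\mathcal S_1}\mathrm{sign}(\beta_j)\phi_{v_j}\Big\|\le(2\nu_0^{3/2}+2\nu_0)D^{-27}\le\delta/2 .$$
Including the noise, we obtain
$$\big|\,|\langle\phi_a,r\rangle|-m_a\big|\le\Delta_a\qquad\text{for every }a\in\mathcal A .$$
Since $h_a$ is clear, there are two cases.

- If $h_a>m_a+\Delta_a$, neither the response nor any $v_j$ collects $a$.
- If $\Delta_a\le h_a<m_a-\Delta_a$, the response collects $a$. So does an entrant $v_j$ attaining $m_a$. Every other $v_l$ has $|z_{al}|<\Delta_a\le h_a$ and does not collect $a$.

In both cases (8) is preserved. This proves the claim. It also shows that the play collects at most $\nu_0D^{25}\le D^{26}$ terms and is not abandoned.

At the end of the run, let $e$ be a unit vector orthogonal to $V$. Every levelling matrix fixes $e$, so $T^\top e=2^Je$. By (8), $M_{v_j}e=0$. The Cauchy–Schwarz inequality gives
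$$4^J\langle e,x_{v_j}\rangle^2=\langle e,Tx_{v_j}\rangle^2\le q_{v_j}\,e^\top(I+M_{v_j})e\le1 .$$
Since $\lambda\ge1/2$, we get $\mathrm{dist}(\beta_jx_j,V)\le\rho$ for $j\in\mathcal S_1$. The same bound is immediate for $j\notin\mathcal S_1$. Hence $\beta_jx_j$ is a multiple of $w_j$ by a factor of absolute value at most one. The stopping rule for the list yields
$$\|(I-\Pi_{\mathcal S^*})\beta_jx_j\|\le2\rho\le8\sigma D^{27},\qquad j\in\mathcal S_0.\tag{9}$$
If $J=0$, then $2\sigma D^{27}\ge1$ and (9) is trivial. This proves the first bound in (3).

The unit sphere of a $d$-dimensional space has a $1/2$-net with at most $5^d$ points. By (1) and a union bound over nets and index sets, with probability at least $1-1/P$,
$$\|\Pi_{\mathcal S}\epsilon\|\le\sigma D^{99}\qquad\text{for all }\mathcal S\text{ with }\nu(\mathcal S)\le3D^{197}.\tag{10}$$
On this event, $\|\Pi_{\mathcal S^*}y-X\beta\|\le8\nu_0\sigma D^{27}+\sigma D^{99}\le\sigma D^{100}$. This is the second bound in (3). The remaining assertions follow from Lemmas 1 and 3. ∎

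### Proof of Theorem 2

Assume (9) and (10). A causal feature outside $\mathcal S^*$ would contradict (4), so $\mathcal S_0\subset\mathcal S^*$.

The statistic used to order $j$ is the square of $\|(\Pi_{\mathcal S^*}-\Pi_{\mathcal S^*\setminus\{j\}})y\|$. The signal part of this vector is $(I-\Pi_{\mathcal S^*\setminus\{j\}})\beta_jx_j$. So its norm is at most $\sigma D^{99}$ if $j\notin\mathcal S_0$, and at least $\sigma(D^{100}-D^{99})$ if $j\in\mathcal S_0$. Thus $\mathcal S_0$ is an initial segment of the order.

For a proper subset $\mathcal S$ of $\mathcal S_0$, (4) and (10) give $\mathrm{RSS}(\mathcal S)-\mathrm{RSS}(\mathcal S_0)\ge\sigma^2D^{200}/4$. The penalty falls by at most $3\nu_0\ln P$. Hence no such subset is selected.

Now consider adding $t\ge1$ features to $\mathcal S_0$, with $\nu_0+t\le P^\alpha\le n^{1/4}$. The penalty rises by at least $tx$, where $x=2\ln P+\frac12\ln n-2$. For each fixed choice of the added features, the fall in $\sigma^{-2}\mathrm{RSS}$ is chi-squared with at most $t$ degrees of freedom. It is at least $tx$ with probability at most $(xe^{1-x})^{t/2}$. Summing over all choices gives
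$$\sum_{t\ge1}P^t(xe^{1-x})^{t/2}=\sum_{t\ge1}\big(e^{3/2}x^{1/2}n^{-1/4}\big)^t\to0 .\qquad∎$$

### Proof of Theorem 3

Use the graph of Theorem 1 for noise level $2\sigma$. Enumerate all sets $\mathcal C$ of at most $\min(2t+1,\omega)$ features, and all coefficient vectors on $\mathcal C$ whose entries are multiples of $\sigma/\omega$ in $[-1,1]$. For each choice, subtract the corresponding fit from $y$, apply RS with noise level $2\sigma$, and adjoin $\mathcal C$ to the result. Among the resulting sets, let $\tilde{\mathcal S}$ have the least RSS for the original $y$. Put $\hat\theta=\Pi_{\tilde{\mathcal S}}y$. The running time is as stated.

If $\mathcal S_0$ does not contain $t+1$ disjoint edges, a maximal matching in $\mathcal S_0$ has at most $2t$ endpoints, and these meet every edge in $\mathcal S_0$. Let $\mathcal C$ consist of these endpoints. If exactly one causal feature remains, put it in $\mathcal C$ as well.

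One enumerated coefficient vector removes the contribution of $\mathcal C$ up to an error of norm at most $\sigma$. The sum of this error and $\epsilon$ satisfies (1) with $2\sigma$ in place of $\sigma$. The remaining support is empty or satisfies the conditions of Theorem 1. By (9), with probability at least $1-2/P$, the span of some candidate set contains a vector $\theta^\circ$ with
$$\|\theta^\circ-X\beta\|\le16\nu_0\sigma D^{27}.$$

Since $\|y-\hat\theta\|\le\|y-\theta^\circ\|$, (10) gives
$$\|\hat\theta-X\beta\|^2\le\|\theta^\circ-X\beta\|^2+2\sigma D^{99}\|\hat\theta-\theta^\circ\| .$$
Hence $\|\hat\theta-X\beta\|\le\|\theta^\circ-X\beta\|+2\sigma D^{99}\le\sigma D^{100}$.

Finally, there are at most $P^{(2-4c)(t+1)}$ sets of $t+1$ disjoint edges. A uniformly random support contains a given one with probability at most $(\nu_0/P)^{2(t+1)}$. The product of these two numbers is at most $P^{-2c(t+1)}$. ∎

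## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705–1732.

Buhai, R.-D. (2025). Lasso and partially-rotated designs. arXiv:2505.11093.

Candès, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* **37**, 2145–2177.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95**, 759–771.

Chen, Z. and Chen, J. Tournament screening cum EBIC for feature selection with high dimensional feature spaces. Technical Report 241, Department of Statistics, University of British Columbia.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. B* **70**, 849–911.

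Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* **65**, 612–625.

Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *Proc. 54th ACM Symposium on Theory of Computing*.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* **41**, 3397–3415.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *J. Amer. Statist. Assoc.* **104**, 1512–1524.

Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. *J. Roy. Statist. Soc. B* **78**, 589–611.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proc. 27th Conference on Learning Theory*, 921–948.

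Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* **11**, 752–799.
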